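# Split sample mean empirical likelihood with misspecified estimating equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split sample mean empirical likelihood (SSMEL) applies empirical likelihood to the means of $K$ random subsets of size $m$. We ask what it estimates when the overidentified estimating equations are not exactly true. Let $D$ be the Kullback–Leibler distance from the model to the data distribution. For bounded estimating functions, we show that the SSMEL estimator has a sharp existence threshold at $mD=\log K$. Below the threshold it solves a minimum contamination problem that depends on the subset size. Its target tends to that of exponential tilting as the threshold is approached. When $mD/\log K$ has a limit in $(0,1)$, the rate is exactly $\sqrt m$, the rate of a single subset, and we find the limit distribution. The same limit holds conditionally on the data, so the leading error comes entirely from the random split.

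## 1. Introduction

Massive datasets are often compressed before they are analysed. A compression is usually justified by showing that it loses nothing when the model is correct. Large samples, however, also resolve small departures from a model, and it matters whether the compression is still harmless under such departures.

Empirical likelihood (Owen, 1988; Qin and Lawless, 1994) combines estimating equations efficiently, but it is expensive for large samples. Jaeger and Lazar (2020) and Ma et al. (2022) reduce the cost by splitting the data. Liu et al. (2023) introduced the SSMEL, which averages the estimating function within each subset, as in the blockwise method of Kitamura (1997). They recommend at least 100 subsets. The grouped empirical likelihood of Wang and Xiong (2025) gives the same estimator. In a correct model this estimator is efficient when the number of subsets diverges, whatever their size.

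The work on misspecification that we know concerns uncompressed data. Grendár and Judge (2009) pointed out that the constraints can be infeasible at every parameter value. Schennach (2007) proved that empirical likelihood can lose its $\sqrt n$ rate when the estimating functions are unbounded. Closest to our analysis, Ghosh and Chaudhuri (2019) treated one unbounded equation at a fixed parameter value. They showed that an extreme observation receives a large weight, and found the leading term of the likelihood ratio. These results give neither the target nor the limit distribution of the estimator studied here.

We determine both, for any fixed numbers of equations and parameters. Our estimating functions are bounded, so the effects are caused by compression and not by tails. There are three contributions. First, we find the largest subset size at which the estimator exists. Second, we identify the limit of the criterion and connect its maximizer with exponential tilting (Kitamura and Stutzer, 1997; Imbens et al., 1998). Finally, we obtain the limit distribution under fixed and under vanishing misspecification, and show that two random splits of the same data have asymptotically independent errors.

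The proofs draw on several known ideas. The shape of the convex hull of the subset means is a multivariate form of the law of Erdős and Rényi (1970). Scalar maxima of many independent random walks were studied by Durrett (1979). Our limit is built from the max-stable process of Smith (1990); see also Kabluchko et al. (2009). A related Poisson hull describes Gaussian polytopes (Calka and Yukich, 2015).

Section 2 reviews the SSMEL and defines the population criterion. Section 3 states the results, Section 4 gives an example, and Section 5 concludes. All proofs are in the Appendix.

## 2. Methodology

Let $\mathcal X=\{x_1,\dots,x_n\}$ be independent observations from a distribution $F_n$. Dependence on $n$ allows the misspecification to vanish. The estimating function is $g(x,\theta)\in\mathbb R^r$, where $\theta\in\Theta\subset\mathbb R^p$ and $\nu=r-p\ge1$.

### 2.1. Split sample mean empirical likelihood

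Partition $\mathcal X$ uniformly at random into subsets $S_1,\dots,S_K$ of size $m=n/K$. Write $\bar g^{(k)}(\theta)$ for the mean of $g$ over $S_k$, and $\bar g(\theta)$ for its mean over $\mathcal X$. The SSMEL ratio is

$$
R_S(\theta)=\sup\Big\{\prod_{k=1}^K Kp_k:\ p_k\ge0,\ \sum_kp_k=1,\ \sum_kp_k\bar g^{(k)}(\theta)=0\Big\},
$$

with $\sup\emptyset=0$. It is upper semicontinuous. Let $\hat\theta_S$ be a measurable maximizer. We say that the estimator *exists* if $R_S(\hat\theta_S)>0$.

### 2.2. Misspecified estimating equations

Let $\mu_n(\theta)$ and $\Omega_n(\theta)$ be the mean and covariance of $g(X,\theta)$ under $F_n$. With $\mathrm{KL}(Q\|F)=\mathbb E_Q\log(dQ/dF)$, we measure misspecification by

$$
D_n=\inf\{\mathrm{KL}(Q\|F_n):\ \mathbb E_Qg(X,\theta)=0\text{ for some }\theta\in\Theta\}.
$$

A parameter attaining this infimum is a pseudo-true value of exponential tilting. Empirical likelihood is based on the opposite divergence, $\mathrm{KL}(F_n\|Q)$.

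For $\gamma>0$, define

$$
\mathcal C_n(\theta,\gamma)=\{\mathbb E_Qg(X,\theta):\mathrm{KL}(Q\|F_n)\le\gamma\},
$$

$$
\varepsilon_n(\theta,\gamma)=\min\{\varepsilon\ge0:\ 0\in(1-\varepsilon)\mu_n(\theta)+\varepsilon\,\mathcal C_n(\theta,\gamma)\}.
$$

When it is at most one, $\varepsilon_n(\theta,\gamma)$ is the smallest fraction of $F_n$ that must be replaced to make the equations hold at $\theta$. The replacement must lie within divergence $\gamma$ of $F_n$. This is similar in spirit to the mixture index of fit of Rudas et al. (1994).

The relevant radius turns out to be

$$
c_n=\frac{L-\frac12\log L}{m},\qquad L=\log K.
$$

The term $\frac12\log L$ is a convenient normalization and has no effect on Theorems 1 and 2. We abbreviate $\varepsilon_n(\theta)=\varepsilon_n(\theta,c_n)$, and let $\theta_n$ be a minimizer of this function.

## 3. Asymptotic properties

**Assumption 1.** $\Theta$ is compact and convex, with nonempty interior. The function $g$ and its derivatives in $\theta$ up to order three are bounded uniformly in $(x,\theta)$.

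**Assumption 2.** $K\to\infty$, $c_n\to c\in[0,\infty)$, and $F_n\to F$ in total variation.

We write $\mu,\Omega,D,\mathcal C,\varepsilon$ for the quantities of Section 2.2 computed under $F$.

**Assumption 3.** $\Omega(\theta)$ is nonsingular for every $\theta$. If $c>0$, then $t^Tg(X,\theta)$ has no atoms under $F$, for every $\theta$ and every $t\ne0$.

**Remark 1.** The case $c=0$ covers the usual practice of taking a moderate number of large subsets. The case $c>0$ corresponds to $m\sim(\log n)/c$.

**Theorem 1.** *Under Assumptions 1–3,*

$$
\mathbb P(\hat\theta_S\text{ exists})\longrightarrow
\begin{cases}1,&\text{if }\limsup mD_n/\log K<1,\\ 0,&\text{if }\liminf mD_n/\log K>1.\end{cases}
$$

For a fixed distribution with $D>0$, the largest usable subset size is therefore $(\log n)/D$, to first order. Under vanishing misspecification with $D_n\le 2c_n\to0$, Equation (A.2) below gives $2D_n\sim\min_\theta\mu_n^T\Omega^{-1}\mu_n$. For $n=10^8$ and $K=100$, the first-order threshold is a moment violation of about $0.003$ standard deviations.

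**Theorem 2.** *Under Assumptions 1–3,*

$$
\sup_{\theta\in\Theta}\big|R_S(\theta)^{1/K}-\{1-\varepsilon_n(\theta)\}_+\big|\xrightarrow{p}0 .
$$

**Corollary 1.** *Suppose also that $0<D<c$, and let $\Theta_c$ be the set of minimizers of $\varepsilon(\cdot,c)$. Then $\operatorname{dist}(\hat\theta_S,\Theta_c)\xrightarrow{p}0$. As $c\downarrow D$, every limit point of the sets $\Theta_c$ is a pseudo-true value of exponential tilting.*

Thus the subset size, chosen for computational reasons, determines what is estimated.

We next give the limit distribution when $0<D<c$. Suppose that $\Theta_c=\{\theta_*\}$, with $\theta_*$ interior to $\Theta$. Put $\varepsilon_*=\varepsilon(\theta_*,c)\in(0,1)$ and

$$
f(x,\theta)=g(x,\theta)+(\varepsilon_*^{-1}-1)\mu(\theta),\qquad \Psi(t,\theta)=\log\mathbb E_Fe^{t^Tf(X,\theta)} .
$$

Let $t_*$ minimize $\Psi(\cdot,\theta_*)$, put $e=t_*/\|t_*\|$, and let $dQ_*\propto \exp\{t_*^Tf(x,\theta_*)\}\,dF$. With derivatives in $\theta$ evaluated at $\theta_*$, define

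$$
\Gamma=\mathbb E_{Q_*}\frac{\partial f}{\partial\theta^T},\qquad
B=\mathbb E_{Q_*}\nabla_\theta^2(t_*^Tf),\qquad
H=-\nabla^2_\theta\min_t\Psi(t,\theta).
$$

Take a centred normal vector $(u,\zeta)\in\mathbb R^{r+p}$ with the covariance of $(f,\nabla_\theta(t_*^Tf))$ under $Q_*$. Let $\Xi$ be its conditional covariance given $e^Tu=0$. Let $\{(h_j,u_j,\zeta_j)\}$ be a Poisson process with intensity $e^{-h}dh\otimes N(0,\Xi)$, and set

$$
Y(s)=\tfrac12s^TBs+\min_{b\perp e}\max_j\{h_j+b^T(u_j+\Gamma s)+s^T\zeta_j\},\qquad s\in\mathbb R^p. \tag{1}
$$

**Theorem 3.** *In this setting, let Assumptions 1–3 hold, let $H$ be positive definite, and let $\Gamma\ne0$. Then $Y$ almost surely has a unique maximizer $V$, the distribution of $V$ has no atoms, and*

$$
\sqrt m\,(\hat\theta_S-\theta_n)\xrightarrow{d}V .
$$

*The convergence also holds conditionally on the data: for every bounded continuous $\varphi$,*

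$$
\mathbb E\big[\varphi\{\sqrt m(\hat\theta_S-\theta_n)\}\mid\mathcal X\big]\xrightarrow{p}\mathbb E\varphi(V).
$$

For large subsets the limit has a closed form.

**Theorem 4.** *Let Assumptions 1–3 hold with $c=0$. Suppose that $\mu(\theta)=0$ has a unique solution $\theta_*$, that $\theta_*$ is interior, and that $G=\partial\mu(\theta_*)/\partial\theta^T$ has rank $p$. If $mD_n/\log K\to\varepsilon_*^2$ with $\varepsilon_*\in(0,1)$, then*

$$
\sqrt{\frac{\log K}{D_n}}\,(\hat\theta_S-\theta_n)\xrightarrow{d}\|a\|\,Z .
$$

*Here $Z\sim N(0,\Sigma)$ with $\Sigma=\{G^T\Omega(\theta_*)^{-1}G\}^{-1}$, and $a$ is independent of $Z$ and uniform on the probability simplex in $\mathbb R^\nu$. The convergence also holds conditionally on the data.*

**Remark 2.** Since $\mathbb E\|a\|^2=2/(\nu+1)$, the asymptotic covariance in Theorem 4 is

$$
\frac{2D_n}{(\nu+1)\log K}\,\Sigma\ \sim\ \frac{2\varepsilon_*^2K}{\nu+1}\cdot\frac{\Sigma}{n}.
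$$

It exceeds the covariance in a correct model by a factor of order $K$. In both theorems, conditional convergence implies that independent splits of one dataset give asymptotically independent errors.

## 4. Example: incorrect side information

Let $X$ be uniform on $(-1,1)$. We estimate $\theta=\mathbb EX^2\in[0,1]$ using the incorrect information $\mathbb EX=\delta$, where $0<\delta<1$. Thus $g=(X-\delta,\ X^2-\theta)^T$.

The tilt of $F$ by $e^{\tau x}$ has mean $M(\tau)=\coth\tau-1/\tau$ and second moment $1-2M(\tau)/\tau$. It uniquely maximizes the mean among distributions within divergence

$$
c=\tau M(\tau)-\log(\sinh\tau/\tau)
$$

of $F$. Hence $c>D$ exactly when $M(\tau)>\delta$, and then

$$
\varepsilon_*=\frac{\delta}{M(\tau)},\qquad
\theta_*=\frac13+2\delta\Big\{\frac1{3M(\tau)}-\frac1\tau\Big\}.
$$

Here $\Gamma=(0,-1/\varepsilon_*)^T$ and $H=\Gamma^T\operatorname{Var}_{Q_*}(f)^{-1}\Gamma>0$, so Theorem 3 applies.

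For $\delta=0.3$ we have $D\approx0.139$, and the threshold is $m\approx7.2\log n$. The target is near $0.533$ when the limit of $m/\log n$ is small. At the threshold it approaches the exponential tilting value $0.370$.

## 5. Conclusion

Under misspecification, the SSMEL is governed by the ratio $mD_n/\log K$. Above one, the estimator does not exist. Between zero and one, it has the precision of a single subset and its leading error is produced by the split. Repeating the split is therefore a natural diagnostic.

Several questions remain. We have not found the limit distribution when the ratio tends to zero or to one. The first case includes the transition from the $\sqrt n$ rate. We have also assumed bounded estimating functions, and heavy tails should change the threshold because a single observation can then move a subset mean.

## Appendix A. Proofs

The letters $C$ and $\kappa$ denote positive constants that do not depend on $n$ or $\theta$. Statements are for large $n$, and "w.h.p." means with probability tending to one. Lemmas 1–3 use Assumptions 1–3 only.

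**Lemma 1.** *The sets $\mathcal B_n(\theta)=\{\mathcal C_n(\theta,c_n)-\mu_n(\theta)\}/\sqrt{c_n}$ converge in Hausdorff distance, uniformly in $\theta$, to convex bodies $\mathcal B(\theta)$. These bodies are continuous in $\theta$, contain a fixed ball about zero, and have a unique supporting hyperplane at every boundary point. For $0<\eta<1$,*

$$
(1+\kappa\eta)\,\varepsilon_n(\theta,(1+\eta)c_n)\le\varepsilon_n(\theta)\le(1-\kappa\eta)\,\varepsilon_n(\theta,(1-\eta)c_n). \tag{A.1}
$$

*If $c=0$, then uniformly in $\theta$ and $0<\gamma\le2c_n$,*

$$
\varepsilon_n(\theta,\gamma)^2=\{1+o(1)\}\,\mu_n(\theta)^T\Omega(\theta)^{-1}\mu_n(\theta)/(2\gamma). \tag{A.2}
$$

*Proof.* Divergence balls are convex and weakly compact in $L^1(F_n)$, so $\mathcal C_n$ is convex and compact. Fix $\theta$ and a unit vector $e$, and let $dQ_\tau\propto\exp(\tau e^Tg)\,dF_n$. Put $k(\tau)=\mathrm{KL}(Q_\tau\|F_n)$ and $v(\tau)=\operatorname{Var}_{Q_\tau}(e^Tg)$. Then

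$$
k'(\tau)=\tau v(\tau),\qquad \frac{d}{d\tau}\mathbb E_{Q_\tau}e^Tg=v(\tau).
$$

On bounded intervals of $\tau$, the variance $v$ is uniformly bounded above and away from zero.

There is a fixed $\bar\tau$ with $k(\bar\tau)>2c_n$ for all $(\theta,e)$. If $c=0$, take $\bar\tau=1$. If $c>0$, the absence of atoms gives $k(\tau)\uparrow\infty$ under $F$. This is uniform in $(\theta,e)$ by compactness, and the bound transfers to $F_n$ by convergence in total variation. Thus, for $0<\gamma\le2c_n$, the equation $k(\tau)=\gamma$ has a solution $\tau\asymp\sqrt\gamma$.

For any $Q$ with $\mathrm{KL}(Q\|F_n)\le\gamma$,

$$
\tau(\mathbb E_Q-\mathbb E_{Q_\tau})e^Tg=\mathrm{KL}(Q\|F_n)-\gamma-\mathrm{KL}(Q\|Q_\tau)\le0,
$$

with equality only for $Q=Q_\tau$. The support function of $\mathcal C_n(\theta,\gamma)-\mu_n$ is therefore $\sigma(\gamma)=\mathbb E_{Q_\tau}e^T(g-\mu_n)$. It satisfies $\sigma(\gamma)\asymp\sqrt\gamma$ and $\sigma'(\gamma)=1/\tau$. This gives (A.1), because $\varepsilon_n(\theta,\gamma)$ is the gauge of this body evaluated at $-\mu_n$.

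If $c=0$, then $v(\tau)=e^T\Omega(\theta)e+o(1)$, so $\sigma(\gamma)^2\sim2\gamma e^T\Omega(\theta)e$. This gives (A.2), and $\mathcal B(\theta)$ is an ellipsoid. If $c>0$, the tilted moments converge uniformly, so $\mathcal B(\theta)=\{\mathcal C(\theta,c)-\mu(\theta)\}/\sqrt c$. A boundary point of $\mathcal C(\theta,c)$ with normal $e$ is the mean of the tilt by $\tau e$. Different tilts have different means, so the normal is unique. ∎

Let

$$
\mathcal A(\theta)=\{\alpha:\alpha^T(\bar g^{(k)}-\bar g)\le1\text{ for all }k\},\qquad
\hat\varepsilon(\theta)=\sup_{\alpha\in\mathcal A(\theta)}(-\alpha^T\bar g).
$$

Thus $\hat\varepsilon$ is the gauge of $\operatorname{conv}\{\bar g^{(k)}-\bar g\}$ evaluated at $-\bar g$.

**Lemma 2.** *The sets $\operatorname{conv}\{\bar g^{(k)}-\bar g\}/\sqrt{c_n}$ converge to $\mathcal B(\theta)$ in probability, uniformly in $\theta$. Moreover,*

$$
\sup_\theta\frac{|\hat\varepsilon(\theta)-\varepsilon_n(\theta)|}{1+\varepsilon_n(\theta)}\xrightarrow{p}0 .
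$$

*Proof.* Put

$$
U_k=\sqrt m\sup_\theta\big\{\|\bar g^{(k)}-\mu_n\|+\|\partial_\theta(\bar g^{(k)}-\mu_n)\|\big\}.
$$

The entropy bound for Lipschitz parametric classes gives $\mathbb EU_k\le C$. The bounded differences inequality then gives $\mathbb P(U_k>C+y)\le e^{-\kappa y^2}$. Applying the entropy bound also to the full sample, we obtain

$$
\max_kU_k=O_p(\sqrt L),\qquad K^{-1}\sum_kU_k^3=O_p(1),\qquad\sup_\theta\|\bar g-\mu_n\|=O_p(n^{-1/2}). \tag{A.3}
$$

The last quantity is $o_p(\sqrt{c_n})$. The functions $\max_ke^T(\bar g^{(k)}-\mu_n)/\sqrt{c_n}$ have Lipschitz constant $O_p(1)$ in $(\theta,e)$. It therefore suffices to prove their convergence at a fixed $(\theta,e)$.

Use the notation of the previous proof. For $\gamma=(1+\eta)c_n$, Chernoff's inequality shows that $\max_ke^T(\bar g^{(k)}-\mu_n)$ exceeds $\sigma(\gamma)$ with probability at most $Ke^{-m\gamma}\to0$.

For $\gamma=(1-\eta)c_n$, consider the event $|e^T(\bar g^{(k)}-\mu_n)-\sigma(\gamma)|\le C/\sqrt m$. By Chebyshev's inequality, it has probability at least $1/2$ under $Q_\tau$. Its probability under $F_n$ is thus at least

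$$
\tfrac12\exp(-m\gamma-C\tau\sqrt m)=K^{-1+\eta+o(1)}.
$$

It therefore occurs for some $k$ w.h.p. Letting $\eta\downarrow0$ proves the first assertion. The second follows because the limiting bodies contain a fixed ball. ∎

**Lemma 3.** *W.h.p., $R_S(\theta)>0$ exactly when $\hat\varepsilon(\theta)<1$. Uniformly in $\theta$,*

$$
R_S(\theta)^{1/K}=\{1-\hat\varepsilon(\theta)\}_++O_p(L^{-1}).
$$

*Proof.* By Lemma 2, w.h.p. all the hulls have full dimension and $\|\alpha\|\le C/\sqrt{c_n}$ on every $\mathcal A(\theta)$. Then $R_S>0$ exactly when zero is interior to $\operatorname{conv}\{\bar g^{(k)}\}$, that is, when $\hat\varepsilon<1$.

In this case, Lagrange duality gives $R_S=\min_\lambda\prod_k(1+\lambda^T\bar g^{(k)})^{-1}$, where all factors are required to be positive. Substitute $\alpha=-\lambda/(1+\lambda^T\bar g)$ and put $y_k=\alpha^T(\bar g^{(k)}-\bar g)$. Then

$$
R_S^{1/K}=\min_{\alpha\in\operatorname{int}\mathcal A(\theta)}(1+\alpha^T\bar g)\,e^{\Delta(\alpha)},\qquad
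\Delta(\alpha)=-\frac1K\sum_k\log(1-y_k). \tag{A.4}
$$

Since $\sum_k y_k=0$, we have $\Delta\ge0$, and hence $R_S^{1/K}\ge1-\hat\varepsilon$.

By (A.3), $K^{-1}\sum_k|y_k|^j=O_p(L^{-j/2})$ for $j=2,3$, uniformly in $\theta$ and $\alpha$. The remainder $-\log(1-y)-y-y^2/2$ is at least $y^3/3$ for $y<1$. It is at most $C|y|^3\log L$ for $y\le1-L^{-2}$. Therefore, uniformly,

$$
\begin{aligned}
\Delta(\alpha)&\ge\frac1{2K}\sum_ky_k^2-o_p(L^{-1})&&\text{on }\operatorname{int}\mathcal A(\theta),\\
\Delta(\alpha)&\le\frac1{2K}\sum_ky_k^2+o_p(L^{-1})&&\text{on }(1-L^{-2})\mathcal A(\theta).
\end{aligned}\tag{A.5}
$$

For the upper bound on $R_S^{1/K}$, take $\alpha$ in (A.4) to be $1-L^{-2}$ times a vector attaining $\hat\varepsilon$. ∎

From now on, assume the conditions of Theorem 3 or of Theorem 4. In the second case we use the notation preceding (1), with

$$
t_*=0,\quad Q_*=F,\quad B=0,\quad\zeta_j=0,\quad\Gamma=G/\varepsilon_*,\quad H=\Gamma^T\Omega(\theta_*)^{-1}\Gamma .
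$$

The direction $e$ for this case is chosen below.

Put $\varepsilon_n^*=\varepsilon_n(\theta_n)$. Then $\varepsilon_n^*\to\varepsilon_*$, and every sequence along which $\varepsilon_n(\theta)\le\varepsilon_n^*+o(1)$ tends to $\theta_*$. For $c>0$, this follows from the uniform convergence in Lemma 1. For $c=0$, it follows from (A.2) and the identity $D_n=\inf\{\gamma:\min_\theta\varepsilon_n(\theta,\gamma)\le1\}$.

Define

$$
\rho_n=1/\varepsilon_n^*-1,\qquad f_n=g+\rho_n\mu_n,\qquad\Psi_n(t,\theta)=\log\mathbb E_{F_n}e^{t^Tf_n(X,\theta)}.
$$

The functions $\Psi_n$ and their first two derivatives converge locally uniformly to those of $\Psi$, and their third derivatives are locally bounded. By the implicit function theorem, on a fixed neighbourhood of $\theta_*$ the function $\Psi_n(\cdot,\theta)$ has a minimizer $t_n(\theta)$ with two bounded derivatives. Put

$$
J_n(\theta)=-\Psi_n(t_n(\theta),\theta)=\min\{\mathrm{KL}(Q\|F_n):\mathbb E_Qf_n(X,\theta)=0\}.
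$$

Then $J_n(\theta)\le\gamma$ exactly when $\varepsilon_n(\theta,\gamma)\le\varepsilon_n^*$. By (A.1), $J_n$ attains its minimum value $c_n$ at $\theta_n$. Write $t_n=t_n(\theta_n)$. Since $H>0$, we have, on a possibly smaller fixed neighbourhood,

$$
\Psi_n(t_n,\theta_n)=-c_n,\qquad\nabla\Psi_n(t_n,\theta_n)=0,\qquad J_n(\theta)\ge c_n+\kappa\|\theta-\theta_n\|^2. \tag{A.6}
$$

The proof of Lemma 1 gives $\tau_n:=\|t_n\|\asymp\sqrt{c_n}$ and $\beta_n:=-t_n^T\mu_n(\theta_n)\asymp c_n$.

We work along a subsequence on which $m\tau_n^2/L$ converges, $t_n/\tau_n\to e$, and $-\mu_n(\theta_n)/(\varepsilon_n^*\sqrt{c_n})\to z\in\partial\mathcal B(\theta_*)$. The final limit distributions will not depend on the subsequence. Dividing the equation $\nabla_\theta\Psi_n=0$ by $\tau_n$ and taking limits gives $\Gamma^Te=0$. Finally, set

$$
Y_n(s)=m\beta_n\big\{\hat\varepsilon(\theta_n+s/\sqrt m)^{-1}-(\varepsilon_n^*)^{-1}\big\}.
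$$

**Lemma 4.** *There is a sequence $r_n\to\infty$ with $r_n=o(\sqrt L)$ such that $\hat s=\sqrt m(\hat\theta_S-\theta_n)$ satisfies $\|\hat s\|\le r_n$ w.h.p., and*

$$
Y_n(\hat s)\ge\sup_{\|s\|\le r_n}Y_n(s)-o_p(1).
$$

*Proof.* Lemmas 2 and 3 give $\varepsilon_n(\hat\theta_S)\le\varepsilon_n^*+o_p(1)$. Hence $\hat\theta_S\to\theta_*$ in probability, and (A.1) gives $J_n(\hat\theta_S)\le\{1+o_p(1)\}c_n$. By (A.6), $\hat s=o_p(\sqrt L)$, which provides $r_n$.

The following estimates are uniform over $\theta=\theta_n+s/\sqrt m$ with $\|s\|\le r_n$. We have $-\bar g(\theta)/\sqrt{c_n}\to\varepsilon_*z$ and $\hat\varepsilon(\theta)\to\varepsilon_*$ in probability. Also, $m$ times the sample covariance of the $\bar g^{(k)}(\theta)$ tends to $\Omega(\theta_*)$. This holds at $\theta_n$ by Chebyshev's inequality, and extends to the neighbourhood by (A.3).

By Lemma 1, exactly one vector $\alpha_*$ satisfies both $\alpha_*^Tx\le1$ on $\mathcal B(\theta_*)$ and $\alpha_*^Tz\ge1$. By compactness and Lemma 2, any $\alpha\in\mathcal A(\theta)$ with $-\alpha^T\bar g\ge\hat\varepsilon-o_p(1)$ satisfies $\sqrt{c_n}\,\alpha=\alpha_*+o_p(1)$. For such $\alpha$,

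$$
K^{-1}\sum_ky_k^2=\{\alpha_*^T\Omega(\theta_*)\alpha_*+o_p(1)\}/L.
$$

This applies to the trial vector at the end of the proof of Lemma 3. It also applies to the minimizer in (A.4), for which $1+\alpha^T\bar g\le R_S^{1/K}$. The two inequalities in (A.5) now give

$$
K^{-1}\log R_S(\theta)=\log\{1-\hat\varepsilon(\theta)\}+\frac{\alpha_*^T\Omega(\theta_*)\alpha_*}{2L}+o_p(L^{-1}).
$$

The middle term does not depend on $\theta$, and $m\beta_n\asymp L$. The assertion follows. ∎

For $w=(b,s)\in\mathbb R^{r+p}$, put

$$
T_k(w)=\sum_{x_i\in S_k}(t_n+b/\sqrt m)^Tf_n(x_i,\theta_n+s/\sqrt m),\qquad q(w)=b^T\Gamma s+\tfrac12s^TBs.
$$

Write $\xi_j=(u_j,\zeta_j)$. Multiplying the Poisson intensity by a constant shifts all the $h_j$ equally and does not change $V$. We allow such a constant below.

**Lemma 5.** *In the topology of locally uniform convergence,*

$$
\max_kT_k(w)\xrightarrow{d}\mathcal M(w):=\max_j(h_j+w^T\xi_j)+q(w).
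$$

*The same holds conditionally on any events $\mathcal E_n$ that are determined by the unordered sample and have $\liminf\mathbb P(\mathcal E_n)>0$.*

*Proof.* **Step 1: a local limit theorem.** Let the observations in one subset follow $dQ_n=\exp\{t_n^Tf_n(x,\theta_n)+c_n\}\,dF_n$. With functions evaluated at $\theta_n$, put

$$
W_n=(f_n,\nabla_\theta(t_n^Tf_n)),\qquad h=\sum_it_n^Tf_n(x_i),\qquad \xi=m^{-1/2}\sum_iW_n(x_i).
$$

These are centred by (A.6). Let $\omega_n=\tau_n\sqrt m\asymp\sqrt L$ and $\sigma_*^2=\operatorname{Var}_{Q_*}(e^Tf)$. We claim that, vaguely,

$$
\omega_nQ_n\{(h,\xi)\in\cdot\}\longrightarrow(2\pi\sigma_*^2)^{-1/2}\,dh\otimes N(0,\Xi). \tag{A.7}
$$

We use the Fourier method of Breiman (1968, Chapter 10). Let $\psi(x)=\int\hat\psi(y)e^{ixy}dy$ be integrable, with $\hat\psi$ continuous and compactly supported. If $\chi_n$ is the characteristic function of $(t_n^Tf_n/\tau_n,W_n)$, then

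$$
\omega_n\mathbb E_{Q_n}\psi(h)e^{iw^T\xi}=\int\hat\psi(y/\omega_n)\,\chi_n(y/\sqrt m,w/\sqrt m)^m\,dy .
$$

For $|y|\le\eta\sqrt m$ with $\eta$ small, Taylor expansion bounds the integrand by $Ce^{-\kappa y^2}$. The remaining range is $\eta\le|y|/\sqrt m\le C\tau_n$. It is empty if $c=0$. If $c>0$, then $|\chi_n|\le1-\kappa$ on this range, because $e^Tf$ has no atoms under $Q_*$.

Dominated convergence and a Gaussian integration give the limit $(2\pi\sigma_*^2)^{-1/2}e^{-w^T\Xi w/2}\int\psi$. Now take $\psi(x)=\psi_0(x)e^{iy_0x}$, where $y_0$ is arbitrary and $\psi_0$ is a strictly positive sum of two Fejér kernels. Lévy's continuity theorem, applied to the measures weighted by $\psi_0(h)$, gives (A.7).

We also have, for every $A>0$,

$$
\sup_{j\in\mathbb Z}\ \omega_n\mathbb E_{Q_n}\big[\mathbf 1\{j\le h<j+1\}e^{A\|\xi\|}\big]\le C_A. \tag{A.8}
$$

Indeed, bound $e^{A\|\xi\|}$ by a finite sum of terms $e^{w^T\xi}$, each of which has bounded expectation. After tilting by such a term, the observations are still independent and identically distributed. The Berry–Esseen inequality then bounds the probability that $h$ lies in a unit interval by $C/\omega_n+C/\sqrt m\le C'/\omega_n$.

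**Step 2: finite-dimensional distributions.** Fix finitely many pairs $(w_l,y_l)$. Let $I_k$ indicate that $T_k(w_l)>y_l$ for some $l$. Since $Ke^{-mc_n}=\sqrt L$,

$$
K\,\mathbb EI_1=\sqrt L\ \mathbb E_{Q_n}[e^{-h}I_1].
$$

By Taylor expansion, $T_1(w_l)-h-w_l^T\xi$ is bounded. By Hoeffding's inequality, it is within any fixed $\eta>0$ of $q(w_l)$, except on an event of $Q_n$-probability $O(e^{-\kappa m})$. This event contributes $o(1)$ by the Cauchy–Schwarz inequality, because $e^{-h}I_1\le Ce^{C\|\xi\|}$ and $L=O(m)$.

Outside this event, $I_1$ lies between the two indicators $\mathbf 1\{h+\phi(\xi)>\pm\eta\}$, where $\phi(\xi)=\max_l\{w_l^T\xi+q(w_l)-y_l\}$. Their products with $e^{-h}$ are at most $Ce^{-|h|+C\|\xi\|}$. By (A.8), we may therefore pass to the limit using (A.7). Letting $\eta\downarrow0$ gives

$$
K\,\mathbb EI_1\to\Lambda:=\kappa_0\int e^{\phi}\,dN(0,\Xi),\qquad\kappa_0=\lim\{L/(2\pi\sigma_*^2\omega_n^2)\}^{1/2}.
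$$

Hence $\mathbb P(\sum_kI_k=0)\to e^{-\Lambda}=\mathbb P\{\mathcal M(w_l)\le y_l\text{ for all }l\}$.

**Step 3: conditioning.** By exchangeability we may take the subsets to be consecutive. Conditioning on the unordered sample then means averaging over permutations.

Let $N_i$ be the squared $L^2$ norm of the part of order $i$ in the Hoeffding (1948) decomposition of $I_1$. Then $N_0=(\mathbb EI_1)^2$ and $\sum_iN_i=\mathbb EI_1=O(1/K)$.

Changing one observation changes $T_1(w_l)$ by at most $C\tau_n$. By (A.6), $\mathbb Ee^{T_1(w_l)}\le Ce^{-mc_n}$. Tilting by $T_1(w_l)$ and applying the Berry–Esseen inequality gives

$$
\mathbb P\{|T_1(w_l)-y_l|\le C\tau_n\}\le C'e^{-mc_n}m^{-1/2}.
$$

The sum of these probabilities over $l$ bounds the oscillation of $\mathbb E(I_1\mid x_1)$. Hence $N_1=m\operatorname{Var}\mathbb E(I_1\mid x_1)\le CL/K^2$.

Consider a function of $jm$ of the $n$ observations. By the Cauchy–Schwarz inequality, averaging over permutations multiplies the squared norm of its part of order $i$ by at most $\binom{jm}{i}/\binom ni\le(j/K)^i$. Thus, for fixed $j$,

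$$
\operatorname{Var}\mathbb E(I_1\cdots I_j\mid\mathcal X)\le\Big\{\sum_i(j/K)^iN_i\Big\}^j-N_0^j=\{N_0+O(L/K^3)\}^j-N_0^j=o(K^{-2j}).
$$

The $j$th factorial moment of $\sum_kI_k$ given $\mathcal E_n$ therefore tends to $\Lambda^j$. The conditional limit is Poisson, and the conclusion of Step 2 is unchanged.

**Step 4: tightness.** On any cube, the Hessians of the $T_k$ are bounded by a constant. Hence $\max_kT_k(w)+C\|w\|^2$ is convex there. The values of a convex function at the centre and vertices of a cube bound its supremum norm and Lipschitz constant on the concentric half cube. Finite-dimensional convergence therefore implies tightness. ∎

Since $\mathbb Ee^{A\|\xi_j\|}<\infty$ for all $A$, only finitely many $j$ contribute to $\mathcal M$ on any compact set.

**Lemma 6.** *The processes $Y_n$ converge in distribution to $Y$, locally uniformly. For every $A>0$, with probability at least $1-Ce^{-A}-o(1)$,*

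$$
Y_n(s)\le2A+C-\kappa\|s\|^2\quad\text{for all }\|s\|\le r_n. \tag{A.9}
$$

*Proof.* At $\theta=\theta_n+s/\sqrt m$, the definition of $\hat\varepsilon$ gives

$$
Y_n(s)=\min_{t:\,t^T\bar g<0}\ \frac{\beta_n}{-t^T\bar g}\ \max_k\,m\,t^T(\bar g^{(k)}+\rho_n\bar g). \tag{A.10}
$$

Suppose that $t=t_n+o(\tau_n)$ and $\|s\|\le r_n$. The first factor is then $1+o_p(1)$. Replacing $\rho_n\bar g$ by $\rho_n\mu_n$ changes the second factor by $O_p(\sqrt{L/K})$. In particular, at $t=t_n+b/\sqrt m$ the objective is $\max_kT_k(b,s)+o_p(1)$, uniformly for bounded $(b,s)$.

The $u_j$ are independent nondegenerate normal vectors in $e^\perp$. Any given ball in that space is therefore contained in the convex hull of finitely many of them. It follows that $\mathcal M(b,s)\to\infty$ as $\|b\|\to\infty$ in $e^\perp$, uniformly for bounded $s$.

Restrict $s$ to a compact set. For large $R$, with probability arbitrarily close to one, the objective at every $b\perp e$ with $\|b\|=R$ exceeds its value at $b=0$. As a function of $t$, the objective has convex sublevel sets and is constant along rays. Its global minimum is then attained in the cone generated by $\{t_n+b/\sqrt m:b\perp e,\ \|b\|\le R\}$. The first assertion follows from Lemma 5.

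For (A.9), take $t=t_n(\theta)$ in (A.10) and put $\tilde T_k(s)=\sum_{x_i\in S_k}t_n(\theta)^Tf_n(x_i,\theta)$. Let $\|s\|\le r_n+\sqrt p$. Under the tilt by $\tilde T_k(s)$, this sum lies in any unit interval with probability at most $C/\sqrt L$. Summing over unit intervals and using (A.6), we obtain, for every real $y$,

$$
\mathbb P\{\max_k\tilde T_k(s)\ge y\}\le Ke^{-mJ_n(\theta)}\,Ce^{-y}/\sqrt L\le Ce^{-y-\kappa\|s\|^2}.
$$

Take $y=A-\kappa\|s\|^2/2$ and sum over $s\in\mathbb Z^p$. The Hessian of $\tilde T_k$ is bounded, so its maximum on a unit cube exceeds its maximum on the vertices by at most $C$. This proves (A.9). ∎

**Lemma 7.** *The process $Y$ almost surely has a unique maximizer $V$, and the distribution of $V$ has no atoms.*

*Proof.* Passing to the limit in (A.9) shows that $Y(s)+\kappa\|s\|^2$ is almost surely bounded above. Since $Y$ is continuous, a maximizer exists.

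The map $(h,\xi)\mapsto(h+w_0^T\xi-w_0^T\Xi w_0/2,\ \xi-\Xi w_0)$ preserves the Poisson intensity. Hence $\mathcal M(w)-\tilde q(w)$ is stationary, where $\tilde q(w)=q(w)+w^T\Xi w/2$.

The Hessian form of $\Psi$ at $(t_*,\theta_*)$ is $\operatorname{Var}_{Q_*}\{w^T(f,\nabla_\theta(t_*^Tf))\}+2q(w)$. Since $\Gamma^Te=0$, minimizing it over the component of $b$ along $e$ gives $2\tilde q$. Consequently,

$$
\min_{b\perp e}\tilde q(b,s)=-s^THs/2.
$$

Completing the square in $b$ now shows that $Y(s)+s^THs/2$ is stationary.

We use a linear perturbation, as in Pimentel (2014). By stationarity, the probability that $Y(s)+y^THs$ has more than one maximizer does not depend on $y$. For each realization, $\max_s\{Y(s)+y^THs\}$ is a finite convex function of $y$. It is differentiable almost everywhere, and the maximizer is unique at every point of differentiability. By Fubini's theorem, the probability is zero.

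Finally, fix $s_0$. At a minimizing $b$ in (1), zero lies in the convex hull of the active vectors $u_j+\Gamma s_0$. By Carathéodory's theorem and general position, $-\Gamma s_0$ is almost surely interior to a simplex in $e^\perp$ formed by $r$ active points $u_j$. Let $a_j(s)$ be the barycentric coordinates of $-\Gamma s$ in this simplex. Near $s_0$,

$$
Y(s)\ge\sum_ja_j(s)(h_j+s^T\zeta_j)+\tfrac12s^TBs,
$$

with equality at $s_0$. If $V=s_0$, the gradient of the right side must vanish there. As $\Gamma\ne0$, this is a nontrivial affine equation in the $h_j$. Their intensity has a density, so almost surely no $r$-tuple of points satisfies it. ∎

**Proof of Theorem 1.** Note that $mc_n\sim\log K$. If $D_n<(1-\eta)c_n$, then $\varepsilon_n(\theta,(1-\eta)c_n)\le1$ for some $\theta$. By (A.1), $\min_\theta\varepsilon_n(\theta)\le1-\kappa\eta$. Similarly, $D_n>(1+\eta)c_n$ implies $\min_\theta\varepsilon_n(\theta)\ge1+\kappa\eta$. Both conclusions follow from Lemma 2 and the first assertion of Lemma 3. ∎

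**Proof of Theorem 2.** By Lemma 2, $(1-\hat\varepsilon)_+-(1-\varepsilon_n)_+$ tends to zero uniformly in probability. Now apply Lemma 3. ∎

**Proof of Corollary 1.** By Lemma 1, $\varepsilon_n(\cdot)$ converges uniformly to the continuous function $\varepsilon(\cdot,c)$. Its minimum is less than one because $D<c$. Theorem 2 gives the first assertion.

If $\theta^{(j)}\in\Theta_{c^{(j)}}$ and $c^{(j)}\downarrow D$, then $\varepsilon(\theta^{(j)},c^{(j)})\le1$. The formula for the support function in Lemma 1 shows that $\varepsilon$ is jointly continuous. Every limit point $\theta$ thus satisfies $\varepsilon(\theta,D)\le1$, and so attains the infimum defining $D$. ∎

**Proof of Theorem 3.** Lemma 4, (A.9) and $Y_n(0)=O_p(1)$ show that $\hat s$ is tight. We use the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2): if processes converge in distribution on compact sets to a continuous process with a unique maximizer, then tight $o_p(1)$-approximate maximizers converge in distribution to that maximizer. Lemmas 4, 6 and 7 verify these conditions, so $\hat s\xrightarrow{d}V$.

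The same argument applies given events $\mathcal E_n$ as in Lemma 5, since $o_p$ and $O_p$ statements survive this conditioning. Suppose that conditional convergence failed for some $\varphi$. Replacing $\varphi$ by $-\varphi$ if necessary, the events

$$
\mathcal E_n=\big\{\mathbb E[\varphi(\hat s)\mid\mathcal X]>\mathbb E\varphi(V)+\eta\big\}
$$

would have probabilities bounded away from zero along a subsequence, for some $\eta>0$. This contradicts $\mathbb E[\varphi(\hat s)\mid\mathcal E_n]\to\mathbb E\varphi(V)$. ∎

**Proof of Theorem 4.** The preceding proof applies along each of our subsequences. Since $mD_n/L\to\varepsilon_*^2$, it remains to show that $V$ has the distribution of $\varepsilon_*\|a\|Z$, whatever the direction $e$.

The optimality condition for $b$ in (1) gives

$$
Y(s)=\max\Big\{\sum_ja_jh_j:\ \sum_ja_ju_j=-Gs/\varepsilon_*\Big\},
$$

where the maximum is over finitely supported probability vectors. Write $u_j=Gu_j'+v_j$, with $u_j'=\Sigma G^T\Omega(\theta_*)^{-1}u_j$. Since $G^Te=0$, the vector $u_j'$ is $N(0,\Sigma)$ and independent of $v_j$. The vector $v_j$ is nondegenerate normal on a space of dimension $\nu-1$ that meets the range of $G$ only at zero. We choose coordinates in which $v_j$ is standard normal.

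Maximizing also over $s$ leaves only the constraint $\sum_j a_jv_j=0$, and gives $V=-\varepsilon_*\sum_j a_ju_j'$. The optimal weights depend only on $\{(h_j,v_j)\}$. Hence $V$ has the distribution of $\varepsilon_*\|a\|Z$, and it remains to find the law of $a$. If $\nu=1$, all weight is on the highest point and the proof is complete.

Let $\nu\ge2$. By duality and general position, the optimal weights are supported on a unique set of $\nu$ points. This set is characterized by two conditions: zero lies in the simplex formed by its $v_j$, and no other point lies above the plane $h=h_0+b^Tv$ through it. The region above that plane has intensity $\exp(-h_0+\|b\|^2/2)$.

Order the $\nu$ points at random. By the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4), their joint density is proportional to the product of their intensities and the probability that this region is empty. Change variables from $(h_1,\dots,h_\nu)$ to $(h_0,b)$. The Jacobian is proportional to the volume $\operatorname{vol}(v)$ of the simplex. Then substitute $h_0'=h_0-\|b\|^2/2$ and $v_j'=v_j+b$. The density of $(h_0',b,v_1',\dots,v_\nu')$ is proportional to

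$$
\exp(-\nu h_0'-e^{-h_0'})\ \operatorname{vol}(v')\ \mathbf 1\{b\in\operatorname{conv}(v_1',\dots,v_\nu')\}\prod_{j=1}^\nu e^{-\|v_j'\|^2/2}.
$$

Given the $v_j'$, the point $b$ is therefore uniform on their simplex. Since $\sum_j a_jv_j=0$, we have $b=\sum_j a_jv_j'$. Thus $a$ is the vector of barycentric coordinates of a uniform point, and is uniform on the probability simplex. ∎
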